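# GOE spacings without independence: smooth densities and round convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Gamma$ be a real random matrix with $n$ columns, either symmetric or rectangular with bounded aspect ratio, and let $p$ be its density. We prove that the empirical distribution of ratios of consecutive spacings in its spectrum has the GOE limit whenever $\mathbf E|\Gamma|^2\int\|\nabla^2p\|_1=o(n^4\log n)$. No independence, decay of correlations or invariance is assumed, and for symmetric matrices the threshold is optimal. The result covers the uniform distribution on a convex body of matrices whose root mean square norm is $o(\sqrt{\log n})$ times the radius of a centered ball that it contains. It also covers log-concave laws with second moment and Fisher information $O(n^2)$, and polynomial several-matrix models with bounded moments.

## 1. Introduction and the main results

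*Standing notation.* Fix $\rho\ge1$. The space $E$ consists either of the real $N\times n$ matrices, with $n\le N\le\rho n$, or of the real symmetric $n\times n$ matrices. It carries the Hilbert–Schmidt norm $|\cdot|$, its dimension is $D$, and $G$ is a standard Gaussian vector in it. In the symmetric case $G$ is the Gaussian orthogonal ensemble (GOE). The *spectrum* $x_1\le\dots\le x_n$ of $\Gamma\in E$ lists its singular values in the first case and its eigenvalues in the second. We write $\|\cdot\|_1$ for the trace norm and $h$ for differential entropy. Constants $C,c$ never depend on $n$. Random matrices are indexed by $n\to\infty$, and the index is omitted.

If the rows of $\Gamma$ are points sampled from a convex body, then $\Gamma^t\Gamma/N$ is their empirical inertia matrix. Kannan, Lovász and Simonovits [15] asked how well it approximates the true one. Aubrun [2] showed by the moments method that $N$ proportional to $n$ suffices for unconditional bodies, and asked whether the Bai–Yin theorem persists for convex bodies. The sampling problem was settled in [1] and the second question in [7]. Bao and Xu [3] then proved rigidity of the spectrum, and Tracy–Widom fluctuations in the unconditional case. Chen and Lyu [8] removed unconditionality; see [12] for related local laws.

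In these works convexity replaces independence within a row, while distinct rows remain independent. We ask what happens when the whole matrix is one point of a convex body in $E$. The Marchenko–Pastur law cannot be expected in this generality, so the natural candidate for a universal law is the distribution of spacings.

Universality of spacings is known for independent entries [11, 24], for entries with decaying correlations [10], for invariant ensembles with regular potential [5], and for weakly coupled several-matrix models [13]. Each of these results relies on the particular structure of its model. We show that smoothness of the joint density is enough.

As in [21], we use ratios of spacings, so that no density of states needs to be known. For $x_1<\dots<x_n$ and a bounded Lipschitz function $\varphi:\mathbf R^\ell\to\mathbf R$, put
$$r_j=\log\frac{x_{j+2}-x_{j+1}}{x_{j+1}-x_j},\qquad S_\varphi(x)=\frac1{n-\ell-1}\sum_{j=1}^{n-\ell-1}\varphi(r_j,\dots,r_{j+\ell-1}).$$
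For the GOE, $S_\varphi$ converges in probability to a constant $w(\varphi)$; our proof also gives this. We say that $\Gamma$ *has GOE spacings* if its spectrum satisfies $S_\varphi\to w(\varphi)$ in probability, for every $\ell$ and $\varphi$.

Suppose that $\Gamma$ has a density $p$. Let $p_\sigma$ be the density of $\Gamma+\sigma G$, with $G$ independent of $\Gamma$. Define
$$\mathcal I(\Gamma)=\sup_{\sigma>0}\int_E\|\nabla^2p_\sigma\|_1,\qquad \kappa(\Gamma)=\frac{\mathbf E|\Gamma|^2\,\mathcal I(\Gamma)}{n^4},$$
where the Hessian is viewed as an operator on $E$. If $p$ is $C^2$, then $\mathcal I(\Gamma)\le\int\|\nabla^2p\|_1$. The parameter $\kappa$ is invariant under dilations, and $\kappa(G)$ is bounded.

**Theorem 1.** *If $\kappa(\Gamma)=o(\log n)$, then $\Gamma$ has GOE spacings. There are symmetric random matrices with $\kappa(\Gamma)=O(\log n)$ which do not have GOE spacings.*

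Under convexity, only first derivatives are needed. Let $K\subset E$ be a convex body with $0$ in its interior and gauge $\|\cdot\|_K$. For $\Gamma$ uniform on $K$, set
$$J(K)=\mathbf E|\Gamma|^2\cdot\mathbf E\big|\nabla\|\cdot\|_K(\Gamma)\big|^2.$$

**Theorem 2.** *The matrix $\Gamma$ has GOE spacings in each of the following cases.*

(a) *Its law is log-concave, and the product of its Fisher information and $\mathbf E|\Gamma|^2$ is $o(n^4\log n)$.*

(b) *It is uniform on a convex body $K$ with $J(K)=o(\log n)$. This holds if $K$ contains the centered Euclidean ball of radius $r$ and $\mathbf E|\Gamma|^2=o(r^2\log n)$.*

Part (b) requires no symmetry of $K$ and no smoothness of its boundary. The parameter $J$ is unchanged by every rotation of the $D$-dimensional space $E$. It is bounded for the unit ball of $\ell_q^D$ with fixed $1\le q<\infty$, by the representation in [23]. Hence it is also bounded for the images of this ball under linear maps of $E$ with bounded condition number.

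A vanishing perturbation allows us to treat an arbitrary law.

**Theorem 3.** *Let $\Gamma_0$ be any random matrix independent of $G$, and let $\sigma=\sigma_n>0$ satisfy $\mathbf E|\Gamma_0|^2=o(\sigma^2n^3)$. Then $\Gamma_0+\sigma G$ has GOE spacings.*

When the entries of $\Gamma_0$ have bounded second moments, $\sigma^2n\to\infty$ suffices. Landon and Yau [16] obtain finer conclusions for symmetric matrices, assuming $\sigma^2n\ge n^\varepsilon$ and local regularity of the initial spectrum.

Theorem 1 also applies to interacting matrices, with no assumption of convexity or weak coupling.

**Corollary.** *Fix a real noncommutative polynomial $P$ of degree $d$. Suppose that the symmetric matrices $\Gamma_1,\dots,\Gamma_k$ have joint density proportional to $\exp(-n\operatorname{tr}P)$, and that $\mathbf E\operatorname{tr}\Gamma_j^{2d}=O(n)$ for each $j$. Then each $\Gamma_j$ has GOE spacings.*

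**Question 1.** Does Theorem 2(b) hold for every isotropic convex body in $E$?

*Remark.* We do not answer this question: the cube, for instance, has $J=D/3$. Also, our conclusions are averaged over the spectrum and say nothing about a prescribed gap or energy. For these two reasons they do not contain the results on structured models quoted above.

## 2. The log-gas approach: auxiliary results and the structure of the proof

Call $\Gamma$ *invariant* if its law is preserved by $\Gamma\mapsto U\Gamma V$ for all orthogonal $U,V$, with $V=U^t$ in the symmetric case. Let $q$ be an invariant density and put $g(x)=q(\operatorname{diag}x)$. The spectrum then has density proportional to
$$g(x)\prod_{i<k}(x_k-x_i)\qquad\text{or}\qquad g(x)\prod_{i<k}(x_k^2-x_i^2)\prod_ix_i^{N-n}\tag{1}$$
in the symmetric and rectangular cases respectively [14]. We regard $f_i=\partial_i\log g$ as an external force acting on $x_i$. It may depend on the entire spectrum.

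The force is controlled through the classical formula for the Hessian of a spectral function (see [18]). For $i<k$, let $T_{ik}\in E$ have entries $1/\sqrt2$ at $(i,k)$ and $(k,i)$, and zeros elsewhere.

**Lemma 1.** *Let $q$ be invariant and $C^2$. If $x_1<\dots<x_n$, with $x_1>0$ in the rectangular case, then*
$$\nabla^2q(\operatorname{diag}x)[T_{ik},T_{ik}]=\frac{\partial_kg(x)-\partial_ig(x)}{x_k-x_i}.$$

*Proof.* Adding $tT_{ik}$ to $\operatorname{diag}x$ raises $x_k$ and lowers $x_i$ by $t^2/(2(x_k-x_i))+O(t^4)$. The other points do not move. □

We now describe the local model. Let $Q$ be a convex $C^1$ function on a bounded open interval, tending to $+\infty$ at both ends. A *convex gas with $m$ gaps* is a random configuration $x_0<\dots<x_m$ in that interval, with prescribed sum, whose density on the corresponding hyperplane is proportional to
$$\prod_{i<k}(x_k-x_i)\prod_ie^{-Q(x_i)}.$$

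**Proposition 1.** *Let $\Gamma$ be invariant, with a smooth positive density and $\mathbf E|\Gamma|^2=n$. Assume one of the following:*

(a) *$\mathcal I(\Gamma)=o(n^3\log n)$;*

(b) *$\Gamma=\Gamma_0+\sigma G$ with independent summands, and $n\sigma\to\infty$.*

*Fix $m$ and choose $s$ uniformly in $\{1,\dots,n-m-2\}$, independently of $\Gamma$. Condition $(x_{s+1},\dots,x_{s+m+1})$ on $s$, on its sum and on the rest of the spectrum. The total variation distance from this conditional law to a suitable convex gas tends to $0$ in probability.*

**Proposition 2.** *For every $\varphi$ there are a number $w(\varphi)$ and a sequence $\varepsilon_m\to0$ such that every convex gas with $m>\ell$ gaps satisfies*
$$\mathbf E|S_\varphi-w(\varphi)|\le\varepsilon_m.$$

Section 3 deduces the theorems from these propositions. Proposition 1 is proved in Section 4. If the force jumps between two neighbours, the jump is seen from all the other points of the spectrum, and by Lemma 1 it contributes a harmonic series to $\mathcal I$. This explains the factor $\log n$. Proposition 2 is proved in Section 5; the difficulty there is uniformity in $Q$.

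*Remark.* Conditioning on the spectrum outside a window is a device of Bourgade, Erdős and Yau [5]. The use of free energy to identify averaged local statistics follows Leblé and Serfaty [17], and the use of convexity in the gaps for uniqueness follows Erbar, Huesmann and Leblé [9]. Since we have no control on $Q$ beyond convexity, we give a direct argument.

## 3. Proof of the main results

By the triangle inequality, $\mathcal I$ is a convex functional of the law. It is invariant under isometries of $E$. Thus it does not increase when we apply an independent random isometry or add an independent matrix.

*Proof of Theorem 3 and of the first part of Theorem 1.* Independent Haar rotations make the matrix invariant without changing its spectrum. For Theorem 1 we also add a Gaussian matrix to make the density smooth and positive. The spectrum is almost surely simple, so we can take this perturbation small enough that $S_\varphi$ changes by $o(1)$ in probability and the second moment at most doubles. After rescaling to $\mathbf E|\Gamma|^2=n$, we are in case (a) of Proposition 1 for Theorem 1, and in case (b) for Theorem 3.

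Up to an error $O(m/n)$, the statistic $S_\varphi(x)$ is the average over $s$ of $S_\varphi(x_{s+1},\dots,x_{s+m+1})$. The two propositions give
$$\limsup_{n\to\infty}\mathbf E|S_\varphi(x)-w(\varphi)|\le\varepsilon_m,$$
and we let $m\to\infty$. Taking $\Gamma_0=0$ in the symmetric case shows that the constant of Proposition 2 is the GOE limit. □

*Proof of the second part of Theorem 1.* Let $\xi_i$ be independent, with density proportional to $\cos^4(2\pi t)$ on $[-\frac14,\frac14]$. Fix $0<\theta\le1$. Put $x_i=(i+\theta\xi_i)/n$ and $\Gamma=U(\operatorname{diag}x)U^t$, where $U$ is Haar distributed. Then $\mathbf E|\Gamma|^2=O(n)$, and the density $q$ of $\Gamma$ is $C^2$.

By (1), up to a constant, $\log g$ is the sum of the log-densities of the $x_i$ minus $\sum_{i<k}\log(x_k-x_i)$. Since $x_k-x_i\ge(k-i)/(2n)$, we find
$$\mathbf Ef_i^2\le C(\theta)n^2\Big(1+\log^2\frac{i}{n+1-i}\Big),\qquad \mathbf E\|\nabla^2\log g\|_1\le C(\theta)n^3.$$
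Invariance under conjugation by diagonal sign matrices shows that each $T_{ik}$ is an eigenvector of $\nabla^2q(\operatorname{diag}x)$. By Lemma 1,
$$\int\|\nabla^2q\|_1\le\mathbf E\Big(|f|^2+\|\nabla^2\log g\|_1+\sum_{i<k}\frac{|f_i|+|f_k|}{x_k-x_i}\Big)\le C(\theta)n^3\log n.$$
So $\kappa(\Gamma)=O(\log n)$. For $\varphi(r)=\min(|r|,1)$, the law of large numbers shows that $S_\varphi$ has a positive limit, which tends to $0$ with $\theta$. This limit cannot equal $w(\varphi)$ for every $\theta$. □

*Proof of Theorem 2.* In case (a), write $p_\sigma=e^{-V}$ with $V$ smooth and convex. Then $\|\nabla^2p_\sigma\|_1\le(|\nabla V|^2+\Delta V)p_\sigma$. The two terms have the same integral, because $\int\Delta p_\sigma=0$. Convolution decreases Fisher information, so
$$\mathcal I(\Gamma)\le2\int\frac{|\nabla p|^2}{p},\tag{2}$$
and Theorem 1 applies.

In case (b), multiply $\Gamma$ by an independent Gamma variable of shape $D+1$ and rate $1$. This leaves $S_\varphi$ unchanged. The new matrix has density proportional to $e^{-\|\cdot\|_K}$. Its second moment is $(D+1)(D+2)\mathbf E|\Gamma|^2$, and its Fisher information is $\mathbf E|\nabla\|\cdot\|_K(\Gamma)|^2$. Hence (a) applies. Finally, if $K$ contains the centered ball of radius $r$, its gauge is $1/r$-Lipschitz. □

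*Proof of the Corollary.* Let $V=n\operatorname{tr}P$ and differentiate in $\Gamma_j$ only. The gradient is $n$ times a fixed polynomial of degree less than $d$, so Hölder's inequality gives $\mathbf E|\nabla V|^2=O(n^3)$. The Hessian is $n$ times a fixed linear combination of maps $H\mapsto AHB$, compressed to symmetric matrices, where $A,B$ are monomials of degree less than $d$. Each such map has trace norm at most $\|A\|_1\|B\|_1\le n|A||B|$. Thus $\mathbf E\|\nabla^2V\|_1=O(n^3)$. Integrating out the other matrices,
$$\mathcal I(\Gamma_j)\le\mathbf E\big(|\nabla V|^2+\|\nabla^2V\|_1\big)=O(n^3).$$
Since $\mathbf E|\Gamma_j|^2=O(n)$, the parameter $\kappa(\Gamma_j)$ is bounded. □

## 4. Proof of Proposition 1: the harmonic series

In this section constants may depend on $m$. We write $Y=O_P(b_n)$ if $Y/b_n$ is tight. Let $\mathcal F$ be the $\sigma$-field on which we condition, and let $W=\{s+1,\dots,s+m+1\}$. The length $\Delta=x_{s+m+2}-x_s$ is $\mathcal F$-measurable.

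We start with an elementary bound. Since the spectrum is nondecreasing, $|x_i|\le|x|/\sqrt{\varepsilon n}$ for $\varepsilon n\le i\le(1-\varepsilon)n$. Telescoping, and using $\mathbf E|x|^2\le n$, gives
$$\mathbf E\big[(x_{s+r}-x_s)\mathbf 1_{\{\varepsilon n\le s\le(1-2\varepsilon)n\}}\big]\le\frac{Cr}{n\sqrt\varepsilon}\qquad(r\le\varepsilon n).\tag{3}$$
In particular $\Delta=O_P(1/n)$.

Let $\pi$ be the convex gas on $(x_s,x_{s+m+2})$ with the given sum and with potential
$$Q(y)=-\sum_{k\notin W}\log|y-x_k|\qquad\text{or}\qquad Q(y)=-\sum_{k\notin W}\log|y^2-x_k^2|-(N-n)\log y.$$
By (1), the conditional law has a density $\chi$ with respect to $\pi$. It is proportional to $g$ in the symmetric case, and to $g\prod_{i<k\in W}(x_i+x_k)$ in the rectangular case.

The measure $\pi$ is log-concave, and its support has diameter at most $C\Delta$. The isoperimetric inequality of Lovász and Simonovits [19], in functional form, therefore gives
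$$\int|\chi-1|\,d\pi\le C\Delta\int|\nabla\chi|\,d\pi.$$
The gradient is taken along the hyperplane of fixed sum, so only differences of the forces appear. Consequently
$$\int|\chi-1|\,d\pi\le C\Delta\,\Theta+C\frac{\Delta}{x_s},\qquad \Theta=\mathbf E\Big[\sum_{j=s+1}^{s+m}|f_{j+1}-f_j|\ \Big|\ \mathcal F\Big],\tag{4}$$
where the term $\Delta/x_s$ occurs only in the rectangular case. We show that $\Theta/n$ and $\Delta/x_s$ tend to $0$ in probability.

*The force in case* (a). Put
$$A_j=\sum_{k>j}\frac{|f_k-f_j|}{x_k-x_j}.$$
The matrices $T_{jk}$ are orthonormal. Lemma 1, invariance and Fatou's lemma give
$$\mathbf E\sum_jA_j\le\int\|\nabla^2q\|_1\le\mathcal I(\Gamma).\tag{5}$$
We may assume $s+\sqrt n\le n$. With sums over $m+2\le r\le\sqrt n$, define the $\mathcal F$-measurable variable $H=\sum_r(x_{s+r}-x_s)^{-1}$. By the Cauchy–Schwarz inequality and (3),
$$\frac1H\le\Big(\sum_r\frac1r\Big)^{-2}\sum_r\frac{x_{s+r}-x_s}{r^2}=O_P\Big(\frac1{n\log n}\Big).$$
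If $j,j+1\in W$ and $k\ge s+m+2$, then
$$\frac{|f_{j+1}-f_j|}{x_k-x_s}\le\frac{|f_k-f_j|}{x_k-x_j}+\frac{|f_k-f_{j+1}|}{x_k-x_{j+1}}.$$
Summing over $k$ and $j$ yields $H\Theta\le2\,\mathbf E[\sum_{j\in W}A_j\mid\mathcal F]$. By (5), the right side has expectation at most $C\mathcal I(\Gamma)/n$. Therefore
$$\frac\Theta n=O_P\Big(\frac{\mathcal I(\Gamma)}{n^3\log n}\Big),$$
which tends to $0$.

*The force in case* (b). Differentiating the Gaussian convolution gives
$$y+\sigma^2\nabla\log q(y)=\mathbf E[\Gamma_0\mid\Gamma=y],\qquad \nabla^2q\ge-\sigma^{-2}q\,\mathrm{Id}.$$
Put $\tilde x_i=x_i+\sigma^2f_i$. The first relation implies $\mathbf E|\tilde x|^2\le\mathbf E|\Gamma_0|^2\le n$. The second, with Lemma 1, shows that $\tilde x$ is nondecreasing. So (3) holds for $\tilde x$ as well. Since
$$\sigma^2|f_{j+1}-f_j|\le(\tilde x_{j+1}-\tilde x_j)+(x_{j+1}-x_j),$$
we obtain $\Theta/n=O_P((n\sigma)^{-2})$, which tends to $0$.

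*The rectangular term.* In both cases $\mathcal I(\Gamma)\le n^5$ for large $n$; in case (b) this follows from $\mathcal I(\Gamma)\le\mathcal I(\sigma G)\le2D/\sigma^2$. Let $\Gamma'=\Gamma+n^{-3}G'$, with $G'$ an independent copy of $G$. By the heat equation, the densities of $\Gamma$ and $\Gamma'$ are within $n^{-6}\mathcal I(\Gamma)\le1/n$ in $L^1$.

A given column of $\Gamma'$ lies within distance $t$ of the span of the others with probability at most $n^3t$. The least singular value is at least $n^{-1/2}$ times the smallest of these distances. Hence $n^{-5}\le x_1\le x_n\le n$ with probability tending to $1$. On this event
$$\sum_s\log\frac{x_{s+m+2}}{x_s}\le6(m+2)\log n,$$
so $\Delta/x_s\to0$ in probability. With (4), this proves the proposition. □

## 5. Proof of Proposition 2: the role of convexity

Here $m$ is large, and constants are absolute unless indicated. We divide the gaps by their equilibrium values and compare their law, in relative entropy, with a product of blocks whose distribution does not depend on $Q$.

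We use the Prékopa–Leindler inequality and the log-concavity of marginals [22], together with two further facts about a density proportional to $e^{-V}$ on $\mathbf R^d$, with $V$ convex. The first is
$$\mathbf EV\le\inf V+d;\tag{6}$$
see [4]. The second is the Brascamp–Lieb inequality [6]: $\operatorname{Var}F\le\mathbf E\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle$ when $\nabla^2V>0$.

### 5.1. The equilibrium configuration

Let $y_0<\dots<y_m$ maximize the density of the gas. Rescale so that $y_m-y_0=1$. Adding a linear function to $Q$ does not change the gas, so we may absorb the Lagrange multiplier and assume
$$Q'(y_i)=F_i:=\sum_{k\ne i}\frac1{y_i-y_k}.$$
By convexity, $F_i$ is nondecreasing. Put $d_j=y_j-y_{j-1}$ and $\Lambda=1+3\log m$.

**Lemma 2.**

(a) *Each $d_j$ is at least $m^{-3}$.*

(b) *For each $k$, $\sum_{i<k}\frac{d_{i+1}}{y_k-y_i}\le\Lambda$. For each $i$, $\sum_{k>i}\frac{d_k}{y_k-y_i}\le\Lambda$.*

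(c) *We have $\sum_{j<m}\log^2\frac{d_{j+1}}{d_j}+\sum_j(F_j-F_{j-1})d_j\le2\Lambda$.*

*Proof.* The sequence
$$P_j=\sum_{k\ge j}F_k=\sum_{i<j\le k}\frac1{y_k-y_i}$$
is concave and vanishes at $j=0$ and $j=m+1$. Hence $\max P_j\le m\min_{1\le j\le m}P_j$. Moreover $\sum P_jd_j=m(m+1)/2$ and $\sum d_j=1$, so this minimum is at most $m^2$. Since $1/d_j\le P_j$, part (a) follows.

In the first sum of (b), the term $i=k-1$ equals $1$. Each other term is at most $\log\frac{y_k-y_i}{y_k-y_{i+1}}$, and these add up to at most $\log(1/d_k)$. The second sum is symmetric.

For (c), set $\omega_{jk}=[(y_j-y_k)(y_{j-1}-y_{k-1})]^{-1}>0$ for distinct $j,k\in\{1,\dots,m\}$. Then
$$F_j-F_{j-1}+\sum_{k\ne j}\omega_{jk}(d_j-d_k)=\frac1{y_j-y_0}+\frac1{y_m-y_{j-1}}.$$
Multiply by $d_j$, sum over $j$ and use (b):
$$\sum_j(F_j-F_{j-1})d_j+\sum_{j<k}\omega_{jk}(d_j-d_k)^2\le2\Lambda.$$
The term $k=j+1$ equals $(d_j-d_{j+1})^2/(d_jd_{j+1})$, which is at least $\log^2(d_{j+1}/d_j)$. □

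Let $\psi(t)=t-1-\log t$. For an ordered configuration $x=y+u$ in the interval, with arbitrary sum, put
$$t_{ik}=\frac{x_k-x_i}{y_k-y_i},\qquad t_j=t_{j-1,j},\qquad B_i=Q(x_i)-Q(y_i)-F_iu_i\ge0.$$
Thus $t_{ik}$ is the average of $t_{i+1},\dots,t_k$ with weights proportional to $d_j$. Since $\sum_{i<k}(t_{ik}-1)=\sum_iF_iu_i$, the density of the gas is proportional to $e^{-\mathcal E}$, where
$$\mathcal E=\sum_{i<k}\psi(t_{ik})+\sum_iB_i.\tag{7}$$
Every term is nonnegative, and (6) gives $\mathbf E\mathcal E\le m$.

We use the coordinates $t=(t_1,\dots,t_m)$ and $\bar u=\frac1{m+1}\sum u_i$, in which $dx=(\prod d_j)\,dt\,d\bar u$. Let $Z(v)$ be the integral of $e^{-\mathcal E}$ in $t$ over the configurations with $\bar u=v$. The function $Z$ is log-concave. Under the gas, $t$ has density $e^{-\mathcal E}/Z(0)$.

### 5.2. The reference block

Set
$$a=\lfloor m^{1/100}\rfloor,\quad R=a^2,\quad L=a^6,\quad \delta=a^{-3},\quad \eta=a^{-1/2}.$$
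For $\xi\in(0,\infty)^L$, with indices taken modulo $L$, define
$$\xi_{(j,r)}=\frac{\xi_{j+1}+\dots+\xi_{j+r}}r,\qquad \mathcal G(\xi)=\sum_{j=1}^L\sum_{r=1}^R\psi(\xi_{(j,r)}).$$
Let $\xi$ have the law $\nu=z^{-1}e^{-\mathcal G}d\xi$. Write $\bar\xi$ for the mean of its coordinates and $\tau=\xi/\bar\xi$. The entropy $h(\tau)$ refers to the coordinates $\tau_1,\dots,\tau_{L-1}$.

**Lemma 3.**

(a) *$\mathbf E\tau_j=1$ and $\mathbf E\psi(\tau_j)\le1$.*

(b) *$\log z\le h(\tau)-\mathbf E\mathcal G(\tau)+CL/R$.*

(c) *For $r\le L$, $\ \mathbf E\big(\sum_{j=1}^r(\tau_j-1)\big)^2\le C(r+R)/a$.*

*Proof.* We have
$$\mathcal G(\xi)=\mathcal G(\tau)+RL\,\psi(\bar\xi),\qquad d\xi=L\bar\xi^{\,L-1}d\tau\,d\bar\xi.$$
So $\bar\xi$ is a Gamma variable independent of $\tau$, with mean $1+1/R$ and variance at most $2/(RL)$. By (6), $\mathbf E\mathcal G(\tau)\le\mathbf E\mathcal G(\xi)\le L$, and cyclic symmetry gives (a). Part (b) follows from $\log z=h(\xi)-\mathbf E\mathcal G(\xi)$ and
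$$h(\xi)=h(\tau)+h(\bar\xi)+\log L+(L-1)\mathbf E\log\bar\xi\le h(\tau)+2+\log L+L/R.$$

For (c), note that $\nabla^2\mathcal G(\xi)[v,v]=\sum v_{(j,k)}^2/\xi_{(j,k)}^2$. The Brascamp–Lieb and Cauchy–Schwarz inequalities give, for any coefficients $c_{jk}$ with $k\le R$,
$$\operatorname{Var}\Big(\sum c_{jk}\xi_{(j,k)}\Big)\le\sum c_{jk}^2\,\mathbf E\xi_{(j,k)}^2\le C\sum c_{jk}^2.$$
The last step holds because $\xi_{(j,k)}$ is positive and log-concave, with mean at most $2$. Now
$$\xi_1+\dots+\xi_r=\frac1a\sum_{k=1}^a\sum_{j=0}^{r-1}\xi_{(j,k)}+\sum_jb_j\xi_j,$$
where $|b_j|\le1$ and at most $2a$ of the $b_j$ are nonzero. The variance of this sum is therefore at most $C(r/a+a)=C(r+R)/a$. The same bound follows for the centered variable $\xi_1+\dots+\xi_r-r\bar\xi=\bar\xi\sum_{j\le r}(\tau_j-1)$. We conclude by independence and $\mathbf E\bar\xi^2\ge1$. □

Partition the integers into consecutive blocks of $L$ indices. Under the gas, $\sum_j\mathbf E\psi(t_j)\le m$. Averaging over the $L$ translates of the partition, we can choose one for which the indices among the first $R$ or last $R$ of their block contribute at most $2Rm/L$ to this sum.

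Call a block *good* if it and its two neighbours lie in $\{1,\dots,m\}$, and the corresponding $3L$ numbers $d_j$ are within a factor $e^\delta$ of one another. If the second condition fails, those three blocks contribute at least $\delta^2/(3L)$ to the first sum in Lemma 2(c). So the number $M$ of good blocks satisfies
$$m-ML\le C\Lambda L^2/\delta^2\le m/L.\tag{8}$$

### 5.3. A lower bound for the partition function

**Lemma 4.** *$\log Z(0)\ge M\log z-Cm\Lambda/\sqrt a$.*

*Proof.* We construct a random trial configuration $y+u$. For each good block $\{b+1,\dots,b+L\}$, take an independent copy of $\tau$, let $d_*$ be the smallest $d_j$ in the block, and put
$$u_{b+r}=(1-\eta)\,d_*\sum_{j=1}^r(\tau_j-1),\qquad 0<r<L.$$
Call these particles *free* and the others *pinned*. For the moment, set $u_i=0$ at the pinned particles. Then $t_{ik}\ge\eta$ for all $i<k$. We estimate the terms of (7).

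*Pairs with $k-i\le R$.* If $(i,k]$ lies in a good block, then $t_{ik}$ lies between $1$ and $\tau_{(i-b,k-i)}$. These pairs contribute at most $M\,\mathbf E\mathcal G(\tau)$ in expectation. There are at most $2R^2M$ pairs for which $(i,k]$ meets a good block without lying in it. Each contributes at most $1$, by convexity and Lemma 3(a). The remaining pairs have $t_{ik}=1$.

*Pairs with $k-i>R$.* We claim that
$$\mathbf E(u_k-u_i)^2\le\frac Ca(d_{i+1}+d_k)(y_k-y_i).\tag{9}$$
If $(i,k]$ lies in a good block, this follows from Lemma 3(c). Otherwise we bound $u_i$ and $u_k$ separately. Suppose that $i$ is free and that its block ends at particle $i+r$. Then $\mathbf Eu_i^2\le Cd_*^2(r+R)/a$. Both $r$ and $R$ are at most $\min(k-i,L)$, and the $L$ gaps following $y_i$ are at least $d_*/2$. Hence $d_*(r+R)\le4(y_k-y_i)$, while $d_*\le d_{i+1}$. The bound for $u_k$ is symmetric, and (9) follows.

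Since $\psi(t)\le(t-1)^2/\eta$ for $t\ge\eta$, Lemma 2(b) shows that these pairs contribute at most $Cm\Lambda/(\eta a)$.

Next we give the pinned particles independent displacements, uniform on intervals of length $m^{-5}$. The intervals are centered at $0$, except that we use $[0,m^{-5}]$ for particle $0$ and $[-m^{-5},0]$ for particle $m$. By Lemma 2(a), each $t_{ik}$ changes by at most $2m^{-2}$. So the configuration stays ordered in $[y_0,y_m]$, and $\sum\psi(t_{ik})$ changes by at most $C/\eta$. Note that $\mathbf E\bar u=0$ and $|\bar u|\le1$.

*The terms $B_i$.* If $x_i$ and $y_i$ both lie in $[y_j,y_k]$, convexity gives $B_i\le(F_k-F_j)(y_k-y_j)$. A free particle stays within its block, and a pinned particle stays in an adjacent gap. By Lemma 2(c), $\sum B_i\le CL^2\Lambda$.

Altogether, the trial configuration satisfies
$$\mathbf E\mathcal E\le M\,\mathbf E\mathcal G(\tau)+Cm\Lambda/\sqrt a.\tag{10}$$

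We turn to its entropy. Each good block contributes $h(\tau)+(L-1)\log((1-\eta)d_*)$ to $h(u)$. Each pinned particle contributes $-5\log m$, and by (8) there are at most $Cm/L$ of them. Since every $d_j\le1$,
$$h(t,\bar u)=h(u)-\sum_j\log d_j\ge M\,h(\tau)-m(2\eta+\delta)-Cm\Lambda/L.\tag{11}$$
Log-concavity of $Z$ and the Gibbs variational inequality give
$$\log Z(0)\ge\mathbf E\log Z(\bar u)\ge h(t,\bar u)-h(\bar u)-\mathbf E\mathcal E.$$
As $h(\bar u)\le\log2$, the result follows from (10), (11) and Lemma 3(b). □

### 5.4. Conclusion

Let $\nu_*$ be the product measure on $(0,\infty)^m$ with a factor $\nu$ for each good block and a factor $e^{-1-\psi(t_j)}dt_j$ for each remaining index. Its density is $z^{-M}e^{-(m-ML)}e^{-\mathcal G_*}$, where $\mathcal G_*$ is the sum of the corresponding terms $\mathcal G$ and $\psi$.

We compare $\mathcal G_*$ with $\mathcal E$ under the gas. Consider a window in a good block which does not wrap around. Its average is within a factor $e^\delta$ of the corresponding $t_{ik}$, so its contribution to $\mathcal G_*$ is at most
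$$\psi(t_{ik})+C\delta(1+\psi(t_{ik})).$$
Different windows correspond to different pairs $(i,k)$. By convexity, the windows which wrap around contribute at most $R\sum\psi(t_j)$, the sum being over the first and last $R$ indices of the good blocks. The terms outside good blocks already appear in (7). Hence
$$\mathbf E(\mathcal G_*-\mathcal E)\le C\delta Rm+2R^2m/L\le Cm/a.$$
By (8) and Lemma 4, the relative entropy of the law of $t$ with respect to $\nu_*$ is
$$\mathbf E(\mathcal G_*-\mathcal E)+M\log z+(m-ML)-\log Z(0)\le Cm\Lambda/\sqrt a=o(m).\tag{12}$$

Let $S(t)$ be the statistic $S_\varphi$ of a configuration with gaps $t_1,\dots,t_m$. By Lemma 2(c),
$$|S_\varphi(x)-S(t)|\le C(\varphi)\sqrt{\Lambda/m}.\tag{13}$$
Under $\nu_*$, up to an error $o(1)$, $S$ is an average of $M$ independent bounded variables with mean
$$w_m=\mathbf E\,\varphi\Big(\log\frac{\xi_2}{\xi_1},\dots,\log\frac{\xi_{\ell+1}}{\xi_\ell}\Big).$$
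This number does not depend on $Q$. Fix $\varepsilon>0$, and put $A=\{|S-w_m|\ge2\varepsilon\}$ and $A'=\{|S-w_m|\le\varepsilon\}$. For large $m$ we have $\nu_*(A')\ge\frac12$.

We bound $\nu_*(A)$ by Maurey's argument [20]. Since $\mathcal G_*-\sum\psi(t_j)$ is convex,
$$\frac{\mathcal G_*(t)+\mathcal G_*(t')}2-\mathcal G_*\Big(\frac{t+t'}2\Big)\ge\sum_j\log\frac{t_j+t_j'}{2\sqrt{t_jt_j'}}\ge c\sum_j\min\Big(1,\log^2\frac{t_j}{t_j'}\Big).$$
Because $\varphi$ is bounded and Lipschitz, the right side is at least $c(\varphi)\,m\,|S(t)-S(t')|^2$. The Prékopa–Leindler inequality then gives
$$\nu_*(A)\,\nu_*(A')\le e^{-c(\varphi)\varepsilon^2m}.$$
A law with relative entropy $H$ with respect to $\nu_*$ gives $A$ probability at most $(H+\log2)/\log(1/\nu_*(A))$. By (12), the probability of $A$ under the gas tends to $0$, uniformly over all gases. With (13), we obtain
$$\varepsilon_m':=\sup\mathbf E|S_\varphi-w_m|\longrightarrow0,$$
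where the supremum is over all convex gases with $m$ gaps.

It remains to show that $w_m$ converges. Take a convex gas with $m'>m+2$ gaps. Given the other particles, any $m+1$ consecutive particles that avoid the two extreme ones form a convex gas with $m$ gaps. Averaging over these windows gives
$$|w_{m'}-w_m|\le\varepsilon_m'+\varepsilon_{m'}'+C(\varphi)\,m/m'.$$
Letting $m'\to\infty$ and then $m\to\infty$ shows that $w_m$ has a limit $w(\varphi)$. The proposition holds with $\varepsilon_m=\varepsilon_m'+|w_m-w(\varphi)|$. □
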